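# Knowing When to Speak: Tight Regret–Communication Trade-offs for Distributed Experts under Push and Pull Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed experts problem, each of $T$ rounds is served by one of $k$ sites, and only that site sees the payoffs of the $n$ experts. Kanade, Liu and Radunović (2012) asked how many messages are needed to guarantee regret $R$. We answer this question for oblivious adversaries, up to absolute constant factors and in all four parameters at once. When the coordinator may contact any site, the answer is $\min\{T,\sqrt{kT\ln n\,\ln(kT\ln n/R^2)}\}$. In particular, centralized regret carries an unavoidable factor $\sqrt{\ln k}$. When the coordinator may only reply, as in asynchronous federated learning, the answer is $\min\{T,kT\ln n/R\}$. The ability to reach idle sites therefore changes the shape of the trade-off and saves a factor of up to $\sqrt{k/\ln k}$. Both lower bounds hold for arbitrary protocols with unbounded message length.

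## 1 Introduction

Prediction with expert advice is a basic model of sequential decision making. A learner who sees every payoff has regret $O(\sqrt{T\ln n})$ against the best of $n$ experts (Freund & Schapire, 1997). Large services, however, spread their decisions over many machines, and this creates a difficulty: *each site observes only the rounds that it serves*. Forwarding every payoff preserves the centralized regret but takes order $T$ messages. Letting $k$ sites learn separately takes no messages but gives regret of order $\sqrt{kT\ln n}$.

Kanade et al. (2012) posed the question that lies between these extremes: **How many messages are necessary and sufficient for a given regret on worst-case inputs?** Their protocol improves on both extremes, but its communication remains linear in $T$. They singled out even a bound of the form $T^{1-\delta}f(k)$ as a difficult open problem.

We first treat their model, in which the coordinator can *push* a message to any site. We assign to each block of $k$ rounds a single number, its **activity**. This number controls the cost of imitating the centralized learner on the block. It also measures how much a fully informed learner can earn there beyond the centralized one. Expensive inputs thus yield a surplus, which pays for a slower and cheaper learner.

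Pushing requires idle sites to stay reachable, which is often not the case for client devices. We therefore also treat the *pull* model, in which every exchange is opened by a site. Here the obstacle is data held by a site that may never return. We show that the centralized learner can still be imitated exactly without recovering that data.

Our contributions are as follows.

- **The trade-off under push communication.** The optimal number of messages is $\Theta(\min\{T,\sqrt{kT\ln n\,\ln(kT\ln n/R^2)}\})$. At centralized regret this is $\Theta(\min\{T,\sqrt{kT\ln n\ln k}\})$.
- **The trade-off under pull communication.** The optimal number is $\Theta(\min\{T,kT\ln n/R\})$. At centralized regret this is $\Theta(\min\{T,k\sqrt{T\ln n}\})$, so the two models are polynomially separated.
- **Unrestricted lower bounds.** Our lower bounds allow shared randomness, a global clock, messages of any length, and signalling by silence.

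## 2 Related Works

Four lines of research bear on our results.

**Distributed experts.** For $T\ge2k^{2.3}$ and $\epsilon\in(0,1/5)$, Kanade et al. (2012) obtain regret $O(\log n\sqrt{k^{5(1+\epsilon)/6}T})$ with $O(T/k^\epsilon)$ messages against an oblivious adversary. Their general communication lower bound needs an adaptive adversary, while their oblivious lower bounds concern restricted algorithms. We take from them the idea of earning negative regret in randomly chosen blocks of full communication. Jia et al. (2024) and Woodruff & Zhou (2026) study a different problem, in which the coordinator predicts and each loss is aggregated over all servers. Their bounds do not determine the trade-off when the sites predict.

**Learning with few switches.** Lazy learners change their expert rarely (Kalai & Vempala, 2005; Geulen et al., 2010; Altschuler & Talwar, 2018). Synchronizing all sites at each redraw of the shrinking dartboard of Geulen et al. already gives a push protocol with $O(k\sqrt{T\ln n})$ messages. We use the same keep-or-redraw principle, but must redraw far less often. We also use online gradient descent (Zinkevich, 2003), asymmetric regret guarantees in the spirit of Even-Dar et al. (2008), and a rate update resembling that of de Rooij et al. (2014).

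**Distributed monitoring and asynchronous participation.** Batched reports and random sampling are standard in distributed counting (Cormode et al., 2011; Huang et al., 2012), and both of our protocols use them. He et al. (2022) study stochastic linear bandits in which only the active agent contacts the server. Our pull model places this kind of restriction on adversarial prediction.

**Unbiased estimation.** Random truncation of a series removes bias (McLeish, 2011; Rhee & Glynn, 2015), though the resulting estimate may be negative (Jacob & Thiery, 2015). We apply this technique to the softmax function in a form whose output is always a probability vector.

## 3 Distributed Experts with Push and Pull Communication

### 3.1 Prediction and Communication

**Inputs and regret.** There are $n\ge2$ experts, $k$ sites and one coordinator. We write $h=\ln n$. An input is a sequence $(s_t,g_t)_{t\le T}$ with $s_t\in[k]$ and $g_t\in[0,1]^n$, fixed in advance. In round $t$ the *active* site $s_t$ chooses an expert $a_t$ and then sees $g_t$. With $S_t=g_1+\dots+g_t$, the regret is
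$$\max_iS_T(i)-\mathbb E\sum_{t\le T}g_t(a_t).$$

**Messages.** Following Kanade et al. (2012), all nodes know $T$ and the current round. A message passes without delay between one site and the coordinator, before or after the choice of $a_t$. We consider two rules.

*(i) Push.* Any node may send a message.

*(ii) Pull.* The coordinator may send to a site only in immediate reply to that site.

Our protocols use messages of $O(n)$ real numbers and shared random coins. Each site can fetch a uniform real seed when it is first active. This costs at most $2\min\{k,T\}$ messages, which our bounds absorb.

**The trade-off.** Let $C_{\rm push}(R)$ and $C_{\rm pull}(R)$ be the infimum of the worst-case expected number of messages, over protocols with regret at most $R$ on every input. We study the range
$$4\sqrt{Th}\le R\le\tfrac1{100}\min\{T,\sqrt{kTh}\}.\tag{1}$$
Up to constants, this is the whole range of interest. Regret $\min\{T,\sqrt{kTh/2}\}$ needs no messages, and even a centralized learner has regret $\Omega(\min\{T,\sqrt{Th}\})$ (see Cesa-Bianchi & Lugosi, 2006).

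### 3.2 The Reference Learner and the Ledger

**Hedge.** Let $\operatorname{sm}(x)(i)=e^{x(i)}/\sum_je^{x(j)}$. Hedge with nonincreasing rates $\eta^{(t)}>0$ plays $q_t=\operatorname{sm}(\eta^{(t)}S_{t-1})$ and satisfies
$$\max_iS_T(i)-\sum_t\langle q_t,g_t\rangle\le\frac h{\eta^{(T)}}+\frac18\sum_t\eta^{(t)}.\tag{2}$$
Appendix A recalls the proof. Any centralized rule can be run in either model with three messages per round: a request, a reply and a payoff report. We call this *full communication*.

**The ledger.** Fix an integer $M\ge1$. Each site groups its own rounds into consecutive *batches* of $M$ and reports the payoff sum of each batch when the batch is complete. Let $F_t$ be the total reported in this way by the end of round $t$. Let the *residual* $v_{s,t}$ be the payoff sum of the unfinished batch of site $s$. Every payoff is counted exactly once, so
$$S_t=F_t+\sum_{s=1}^kv_{s,t},\qquad v_{s,t}\in[0,M]^n,\tag{3}$$
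however the sites are interleaved. The ledger costs at most $T/M$ messages. Its contents depend only on the input, and other messages never alter them.

## 4 The Trade-off under Push Communication

We first analyze one block, then combine the blocks, and finally show that the result is optimal. For $R$ in the range (1), set
$$\rho=\frac R4,\qquad J=\ln\frac{kTh}{\rho^2},\qquad M=\Big\lfloor\sqrt{\frac T{khJ}}\Big\rfloor,\qquad\eta_1=\frac h\rho,\qquad\beta=M\eta_1.$$
Then $\rho^2\ge Th$ and $J\ge1$. If $M<8$, full communication will be cheap enough, so assume $M\ge8$. Rounding then loses at most a factor $8/9$. Hence $\beta k$ lies between $\frac89\sqrt{e^J/J}$ and $\sqrt{e^J/J}$, and
$$1\le\beta k\le e^{J/2},\qquad\beta^2k\le\frac{Th}{J\rho^2}\le\frac1J.\tag{4}$$

### 4.1 Single-Block Guarantees

Fix a block of $k$ consecutive rounds and a rate $0<\eta\le\eta_1$. Put $\alpha=\eta/\beta\le1/M$. Let $S$, $F$ and $v_s$ be the quantities in (3) at the start of the block. For $0\le u\le k$, let $G_u$ be the payoff sum of its first $u$ rounds, and let $p_u=\operatorname{sm}(\eta(S+G_u))$. Hedge plays $p_{u-1}$ in round $u$ of the block. Define
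$$D_u(i,j)=\max_{0\le w\le u}\big(G_w(j)-G_w(i)\big),\qquad Y_u(i)=\ln\sum_jp_0(j)e^{\beta D_u(i,j)}.\tag{5}$$
The score $Y_u(i)\in[0,\beta k]$ is nondecreasing in $u$ and records how far expert $i$ has trailed the others. Concavity of $x\mapsto x^\alpha$ gives
$$\frac{p_0(i)}{p_u(i)}=\sum_jp_0(j)e^{\eta(G_u(j)-G_u(i))}\le e^{\alpha Y_u(i)}.\tag{6}$$
The **activity** of the block is
$$\gamma=\Big(\sum_ip_0(i)\min\{1,\alpha Y_k(i)\}-\alpha\Big)_+.$$
It satisfies $\gamma\le\min\{1,\eta k\}$.

**Lemma 4.1 (Activity yields a surplus).** *There is a rule using full communication whose expected payoff on the block is at least that of Hedge plus $\gamma/(3\eta)-\beta k$.*

The rule takes part of the mass of each expert and lets it follow whichever experts are pulling ahead. The proof is in Appendix B.1.

**The alarm.** To imitate Hedge cheaply, all sites hold a common *incumbent* expert $I$. The coordinator monitors it as follows, using fresh independent coins.

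1. Draw a shared exponential variable $V$ of rate $3\alpha/2$. If $V>5\beta k$, there is no monitoring and no alarm in this block. Otherwise put $r=\min\{1,10\beta^2k/V\}$.
2. At the start of the block, poll each site with probability $r$. Form $\hat S=F+r^{-1}\sum_{s\text{ polled}}v_s$ and $\hat p=\operatorname{sm}(\eta\hat S)$.
3. Each round of the block is reported with probability $r$. Let $\hat G_u$ be $r^{-1}$ times the sum of the payoffs reported among the first $u$ rounds.
4. Define $\hat D_u$ and $\hat Y_u$ by (5), with $\hat p,\hat G$ in place of $p_0,G$. For $u=0,\dots,k$, *test $u$* takes place after $u$ rounds and raises the alarm if $\hat Y_u(I)\ge V-4$.

Let $\sigma_u(i)$ be the probability that no alarm is raised by test $u$ when the incumbent is $i$.

**Lemma 4.2 (The alarm is sensitive and cheap).** *For all $i$ and $u$,*
$$\sigma_u(i)\le e^{-\alpha Y_u(i)},\qquad1-\sigma_k(i)\le3\alpha\big(Y_k(i)+7\big).$$
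*Steps 1–4 use $O(\alpha k)$ messages in expectation.*

The proof, in Appendix B.2, takes no union bound over experts or rounds. This is what keeps extra logarithms out of the final result.

**Lemma 4.3 (Exact imitation).** *Suppose that the incumbent has law $p_0$. There is a push protocol for the block in which the action of round $u$ has law $p_{u-1}$ and the outgoing incumbent has law $p_k$. Apart from the ledger, it uses $O(k(\gamma+\alpha))$ messages in expectation.*

By (6) and Lemma 4.2, incumbents that survive the tests never put more mass on an expert than Hedge does. After an alarm, the coordinator supplies the missing mass. The proof is in Appendix B.3.

### 4.2 Guarantees over the Whole Horizon

Divide time into *epochs* of $M$ blocks, and run the ledger throughout. Epoch $\ell$ has a rate $\eta_\ell$ and proceeds as follows.

1. Choose one of its blocks uniformly at random as the *bonus block*, and play it by Lemma 4.1. Play the other blocks by Lemma 4.3.
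2. At the start of the epoch and at both ends of the bonus block, collect all residuals. Draw a fresh incumbent from the current Hedge distribution and broadcast it with $\eta_\ell$.
3. Compute the activity $\gamma_\ell$ of the bonus block. Define the rate of the next epoch by
$$\frac h{\eta_{\ell+1}}=\frac h{\eta_\ell}+\frac{\gamma_\ell}{3\eta_\ell}.\tag{7}$$

**Theorem 4.4 (Upper bound under push).** *For $R$ in the range (1),*
$$C_{\rm push}(R)=O\Big(\min\Big\{T,\sqrt{kTh\ln(kTh/R^2)}\Big\}\Big).$$

*Proof sketch.* By (7), the surplus of each bonus block pays for the resulting increase of $h/\eta$ in (2). The rate can fall by a total factor of at most $e^{2J}$, so the bonus blocks have total activity $O(hJ)$. They are a uniform sample, so all blocks together have expected activity $O(MhJ)$. The total cost is therefore $O(T/M+kMhJ)$. Appendix B.4 gives the full argument.

**Remark 4.5 (Local computation).** Only messages are charged in this model. After an alarm, the coordinator evaluates $\sigma_u$, which is a finite sum integrated over $V$. We make no claim about the running time of this step.

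### 4.3 Hard Inputs and the Role of the Logarithm

Both lower bounds use the following input. It combines blocks of constant random payoffs, familiar from switching lower bounds (Altschuler & Talwar, 2018), with the usual division into $\log n$ stages (Ben-David et al., 2009).

**Example 4.6 (A random segment).** Let $d=\lfloor\log_2n\rfloor$ and $\kappa=\min\{k,\lfloor T/d\rfloor\}$. Label the experts by vectors $z\in\{\pm1\}^d$, using every label at least once. An *$(m,\delta,\varepsilon)$-segment* has $d$ stages, each consisting of $m$ sweeps. In a *sweep*, sites $1,\dots,\kappa$ serve one round each.

Each sweep has an independent variable $\chi$, equal to $+1$ or $-1$ with probability $\delta/2$ each, and to $0$ otherwise. In every round of a sweep in stage $c$, expert $z$ earns $(1+\varepsilon\chi z_c)/2$.

A site acts before seeing any payoff of the sweep, so it can profit from $\chi$ only through communication.

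**Theorem 4.7 (Lower bound under push).** *For $R$ in the range (1), even with messages of unbounded length,*
$$C_{\rm push}(R)=\Omega\Big(\min\Big\{T,\sqrt{kTh\ln(kTh/R^2)}\Big\}\Big).$$

*Proof sketch.* Concatenate $P$ segments whose amplitudes $\varepsilon$ double. The payoffs may become constant after any segment, and earnings from earlier segments are geometrically small. The protocol must therefore spend order $\sqrt{kTh/P}$ messages per segment on average. The number of amplitudes that matter at regret $R$ is of order $\ln(kTh/R^2)$. Appendix D.1 gives the full argument.

## 5 The Trade-off under Pull Communication

The push protocol contacts idle sites both to collect residuals and to announce alarms. Neither is possible under pull communication.

### 5.1 Exact Imitation from Incomplete Reports

Unbiased estimates of the residuals are easy to obtain in advance. Inserting them into the softmax, however, gives a biased distribution. The next lemma removes this bias.

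**Lemma 5.1 (An unbiased softmax).** *Let $\xi^1,\xi^2,\dots$ be independent random vectors with common mean $x$ and $\|\xi^c\|_\infty\le1/20$. Let $N\ge0$ be an independent random integer with $\Pr(N\ge j)=2^{-j}$. For every $y\in\mathbb R^n$ there is a probability vector $\pi$, given by a fixed function of $y,N,\xi^1,\dots,\xi^N$, such that $\mathbb E\pi=\operatorname{sm}(y+x)$.*

The proof is in Appendix C.1.

**Theorem 5.2 (Upper bound under pull).** *For every $\eta>0$ there is a pull protocol in which only the active site communicates, each $a_t$ has law $\operatorname{sm}(\eta S_{t-1})$, and the expected number of messages is $O(\min\{T,k+k\eta T\})$. Consequently, for $R$ in the range (1),*
$$C_{\rm pull}(R)=O(\min\{T,kTh/R\}).$$

*Proof sketch.* Take $M$ of order $1/(\eta k)$ and epochs of $kM$ rounds. One sampled round per batch and one per epoch give a bounded, unbiased estimate of all payoffs not reported by the start of the epoch. Lemma 5.1 turns $N$ such estimates into a distribution. This distribution changes only at a few times that every site can predict, so each site knows when to ask for it. Appendix C.2 gives the full argument.

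### 5.2 Separation of the Two Models

**Theorem 5.3 (Lower bound under pull).** *For $R$ in the range (1), even if messages have unbounded length and idle sites may open exchanges,*
$$C_{\rm pull}(R)=\Omega(\min\{T,kTh/R\}).$$

*Proof sketch.* Use one segment with small $\delta$. A site must decide whether to call before it knows whether $\chi\ne0$, so only a fraction $\delta$ of its calls is useful. The advantage of the best expert shrinks only as $\sqrt\delta$. Appendix D.2 gives the full argument.

**Remark 5.4 (The two curves).** Consider a message budget $C$ above a large constant times $\sqrt{kTh}$ and below a small constant times $T$. Until the centralized rate is reached, the best regret is $\sqrt{kTh}\,\exp(-\Theta(C^2/(kTh)))$ under push and $\Theta(kTh/C)$ under pull.

## 6 Conclusion

We determined the regret–communication trade-off of distributed experts against oblivious adversaries up to absolute constants, with and without the ability to reach idle sites. Under push, regret falls like a Gaussian tail in the message budget, because inputs that are costly to follow also offer a surplus. Under pull, it falls only inversely, and exact imitation of Hedge is optimal. Our guarantees hold in expectation and use a common round counter. Whether the same rates hold without that counter is a natural next question.

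## References

Altschuler, J. and Talwar, K. Online learning over a finite action set with limited switching. *COLT*, 2018.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Cormode, G., Muthukrishnan, S., and Yi, K. Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms*, 2011.

de Rooij, S., van Erven, T., Grünwald, P., and Koolen, W. Follow the leader if you can, hedge if you must. *JMLR*, 2014.

Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

Freund, Y. and Schapire, R. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

Geulen, S., Vöcking, B., and Winkler, M. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

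He, J., Wang, T., Min, Y., and Gu, Q. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. *NeurIPS*, 2022.

Huang, Z., Yi, K., and Zhang, Q. Randomized algorithms for tracking distributed count, frequencies, and ranks. *PODS*, 2012.

Jacob, P. and Thiery, A. On nonnegative unbiased estimators. *Annals of Statistics*, 2015.

Jia, Z., Pang, Q., Tran, T., Woodruff, D., Zhang, Z., and Zheng, W. Communication bounds for the distributed experts problem. *NeurIPS*, 2024.

Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *JCSS*, 2005.

Kanade, V., Liu, Z., and Radunović, B. Distributed non-stochastic experts. *NIPS*, 2012. arXiv:1211.3212.

McLeish, D. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.

Rhee, C.-H. and Glynn, P. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

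Woodruff, D. and Zhou, S. Better bounds for the distributed experts problem. *ICLR*, 2026.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Technical Conventions

All constants in $O$, $\Omega$ and $\Theta$ are absolute. We write $\mathbf 1_i$ for the point mass on expert $i$. Hoeffding's lemma states that $\ln\mathbb Ee^{\lambda X}\le\lambda\mathbb EX+\lambda^2b^2/8$ when $X$ lies in an interval of length $b$.

To prove (2), let $\Phi_\eta(S)=\eta^{-1}\ln\big(n^{-1}\sum_ie^{\eta S(i)}\big)$, which is nondecreasing in $\eta$. Hoeffding's lemma gives
$$\Phi_{\eta^{(t)}}(S_t)-\Phi_{\eta^{(t)}}(S_{t-1})\le\langle q_t,g_t\rangle+\eta^{(t)}/8.$$
Since the rates do not increase, the left sides sum to at least $\Phi_{\eta^{(T)}}(S_T)\ge\max_iS_T(i)-h/\eta^{(T)}$.

## Appendix B: Proofs for the Push Protocol

### B.1 Proof of Lemma 4.1

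Number the rounds of the block $1,\dots,k$.

*One pair of experts.* Fix $(i,j)$ and let $\Delta_u=g_u(j)-g_u(i)\in[-1,1]$. Set $x_1=0$, and let $x_{u+1}$ be the projection of $x_u+\beta\Delta_u$ onto $[0,1]$. For $y\in[0,1]$,
$$(y-x_{u+1})^2\le(y-x_u)^2-2\beta(y-x_u)\Delta_u+\beta^2.$$
Summing over an interval gives
$$\sum_{a<u\le b}(y-x_u)\Delta_u\le\frac{(y-x_{a+1})^2}{2\beta}+\frac{\beta(b-a)}2.$$
Put $Z_u(i,j)=\sum_{w\le u}x_w\Delta_w$. First apply this inequality with $y=0$ on $(0,u]$. Then apply it with $y=1$ on $(0,w]$ and $y=0$ on $(w,u]$, where $w$ attains $D_u(i,j)$. The two results are
$$Z_u(i,j)\ge-\frac{\beta k}2,\qquad Z_u(i,j)\ge D_u(i,j)-\frac1\beta-\frac{\beta k}2.\tag{8}$$

*One expert against all others.* Let $\nu^i_u$ be the following distribution. Draw $j$ with probability proportional to $p_0(j)e^{\beta Z_{u-1}(i,j)}$. Output $j$ with probability $x_u(i,j)$, and output $i$ otherwise. Let $B_u(i)=\sum_{w\le u}\langle\nu^i_w-\mathbf 1_i,g_w\rangle$. The increments of $Z$ lie in $[-1,1]$, so Hoeffding's lemma and (8) give
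$$B_u(i)\ge\frac1\beta\ln\sum_jp_0(j)e^{\beta Z_u(i,j)}-\frac{\beta k}2\ge\frac{(Y_u(i)-1)_+}\beta-\beta k.$$

*The rule.* In round $u$, play
$$p_{u-1}+\sum_{i:\ \alpha Y_{u-1}(i)<1}\frac{p_0(i)}3\big(\nu^i_u-\mathbf 1_i\big).$$
By (6), every $i$ in the sum has $p_{u-1}(i)\ge p_0(i)/e\ge p_0(i)/3$, so this is a probability vector. Index $i$ appears exactly in rounds $1,\dots,u_i$, where $u_i$ is the first $u$ with $\alpha Y_u(i)\ge1$, or $k$ if there is none. Thus $Y_{u_i}(i)\ge\min\{1/\alpha,Y_k(i)\}$. The gain over Hedge is
$$\sum_i\frac{p_0(i)}3B_{u_i}(i)\ge\frac1{3\eta}\sum_ip_0(i)\big(\min\{1,\alpha Y_k(i)\}-\alpha\big)_+-\beta k\ge\frac\gamma{3\eta}-\beta k,$$
where the last step is Jensen's inequality. ∎

### B.2 Proof of Lemma 4.2

Fix $i$, and omit it from $Y_u(i)$ and $\hat Y_u(i)$.

*Step 1: accuracy of the score.* We show that, for $V\le5\beta k$ and either sign,
$$\mathbb E\big[e^{\pm(\hat Y_u-Y_u)}\mid V\big]\le3e^{V/2}.\tag{9}$$
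Condition on $V$. If $r=1$, the estimates are exact. Otherwise $\beta^2k/r=V/10$ and $r\ge2\beta$. For $B\sim\text{Bernoulli}(r)$ and $|y|\le r$,
$$\mathbb Ee^{y(B/r-1)}\le\exp\big(r(e^{y/r}-1-y/r)\big)\le e^{y^2/r}.\tag{10}$$

Let $\zeta=\eta(\hat S-S)$. By (3), each difference $\zeta(j)-\zeta(l)$ is a sum of $k$ independent terms $y(B/r-1)$ with $|y|\le\eta M\le\beta$. Hence $\mathbb Ee^{\zeta(j)-\zeta(l)}\le e^{V/10}$.

For fixed $j$, the process $X_w=\beta[(\hat G_w-G_w)(j)-(\hat G_w-G_w)(i)]$ has independent increments of the same form. Let $W_j=\max_{w\le k}|X_w|$. Doob's $L^2$ inequality for the submartingale $e^{|X_w|}$, followed by (10), gives
$$\mathbb Ee^{W_j}\le2\big(\mathbb Ee^{2X_k}+\mathbb Ee^{-2X_k}\big)^{1/2}\le2\sqrt2\,e^{V/5}.$$

Now $\beta|\hat D_u(i,j)-D_u(i,j)|\le W_j$ and $p_0(j)/\hat p(j)=\sum_lp_0(l)e^{\zeta(l)-\zeta(j)}$. The weights $\omega(j)=p_0(j)e^{\beta D_u(i,j)-Y_u}$ sum to one, and
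$$e^{\hat Y_u-Y_u}=\sum_j\omega(j)\frac{\hat p(j)}{p_0(j)}e^{\beta(\hat D_u(i,j)-D_u(i,j))}.$$
Apply convexity of $x\mapsto1/x$, to the average over $l$ for the plus sign and to the average over $j$ for the minus sign. This yields
$$e^{\pm(\hat Y_u-Y_u)}\le\sum_{j,l}\omega(j)p_0(l)\,e^{\pm(\zeta(j)-\zeta(l))}e^{W_j}.$$
Polls and reports are independent given $V$. The expectation is therefore at most $2\sqrt2e^{3V/10}$, which proves (9).

*Step 2: survival.* For $V\le5\beta k$, survival through test $u$ requires $\hat Y_u<V-4$. By Markov's inequality and (9), its conditional probability is at most
$$\min\{1,3e^{3V/2-Y_u-4}\}\le\min\{1,e^{3V/2-Y_u-2}\}.$$
For $V>5\beta k$ the right side equals $1$, because $Y_u\le\beta k$ and $\beta k\ge1$. So it is a valid bound for every $V$. The variable $3V/2$ is exponential with rate $\alpha$. With $y=Y_u+2$,
$$\sigma_u(i)\le e^{-\alpha y}+\int_0^y\alpha e^{-\alpha w}e^{w-y}\,dw\le\frac{e^{-\alpha y}}{1-\alpha}\le e^{-\alpha Y_u},$$
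since $e^{-2\alpha}\le1-\alpha$ for $\alpha\le1/2$.

*Step 3: alarms.* The score $\hat Y_u$ is nondecreasing in $u$, so an alarm requires $\hat Y_k\ge V-4$. By (9), the conditional probability of an alarm is at most $\min\{1,e^{Y_k+6-V/2}\}$. The density of $V$ is at most $3\alpha/2$. Therefore
$$1-\sigma_k(i)\le\tfrac{3\alpha}2\big(2(Y_k+6)+2\big)=3\alpha(Y_k+7).$$

*Step 4: cost.* Given $V\le5\beta k$, the polls, replies and reports take $3rk$ messages in expectation. By (4),
$$\mathbb E\big[r\,\mathbb 1\{V\le5\beta k\}\big]\le\frac{3\alpha}2\Big(1+\int_1^{5\beta k}\frac{10\beta^2k}v\,dv\Big)\le\frac{3\alpha}2\Big(1+\frac{10(\ln5+J/2)}J\Big)=O(\alpha).\qquad∎$$

### B.3 Proof of Lemma 4.3

Until an alarm is raised, the sites play $I$. When it is raised, the coordinator informs all sites. It collects their residuals as of the start of the block, together with all payoff vectors of the block so far. It then uses full communication until the block ends. This takes $O(k)$ messages.

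The function $\sigma_u$ is determined by the parameters, by $F$ and $(v_s)$, and by the first $u$ payoffs of the block. After an alarm, the coordinator can therefore compute
$$\mu_u(i)=p_u(i)-p_0(i)\sigma_u(i)$$
at each remaining step $u$. By (6) and Lemma 4.2, $\mu_u\ge0$. Since $I$ has law $p_0$ and is independent of the coins of the block, the total mass $|\mu_u|$ equals the probability of an alarm by test $u$.

If the alarm has been raised by test $u$, the coordinator draws an expert from $\mu_u/|\mu_u|$. For $u<k$ this is the action of round $u+1$. For $u=k$ it is broadcast as the outgoing incumbent. If there has been no alarm, $I$ serves in these roles. The chosen expert thus equals $i$ with probability
$$p_0(i)\sigma_u(i)+\mu_u(i)=p_u(i).$$

By Lemma 4.2, the probability of an alarm is at most
$$3\sum_ip_0(i)\min\{1,\alpha Y_k(i)\}+21\alpha\le3\gamma+24\alpha.$$
Adding the monitoring cost gives $O(k(\gamma+\alpha))$ messages. ∎

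### B.4 Proof of Theorem 4.4

In the range (1), $J=\Theta(\ln(kTh/R^2))$. If $M<8$, then $T<8\sqrt{kThJ}$. Hedge with rate $\eta_1$ and full communication then has the claimed cost, and its regret is at most $9\rho/8\le R$.

Assume $M\ge8$, so that $\sqrt{kThJ}\le T$ and $kM\le T$. Append zero payoffs until there are exactly $H$ complete epochs. This leaves the regret unchanged and can only add messages. The new horizon is $T'=HkM\le2T$, and
$$kH\le2T/M\le\tfrac94\sqrt{kThJ}.\tag{11}$$

*Regret.* Condition on the positions of all bonus blocks. The activity of a block depends only on the input and the rate, so all rates are now deterministic. They are nonincreasing by (7). By induction with Lemma 4.3, each ordinary block starts with an incumbent of the correct law and earns the expected payoff of Hedge. Equation (2) and Lemma 4.1 bound the regret by
$$\frac h{\eta_{H+1}}+\frac{\eta_1T'}8-\sum_{\ell=1}^H\frac{\gamma_\ell}{3\eta_\ell}+H\beta k=\frac h{\eta_1}+\frac98\eta_1T'\le\rho+\frac{9Th}{4\rho}\le R.$$
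The equality uses (7) and $H\beta k=\eta_1T'$.

*Total activity.* Since $\gamma_\ell\le\eta_\ell k$, equations (7) and (11) give
$$\frac{\eta_1}{\eta_{H+1}}\le1+\frac{kH}{3\rho}\le1+\sqrt{Je^J}\le e^{2J}.$$
Also $\eta_\ell/\eta_{\ell+1}=1+\gamma_\ell/(3h)$, and $\gamma_\ell/(3h)\le1$. Using $\ln(1+y)\ge y/2$ on $[0,1]$, we get $\sum_\ell\gamma_\ell\le12hJ$ on every run.

Given the earlier bonus positions, the activities of all blocks of epoch $\ell$ are fixed, and $\gamma_\ell$ is a uniform draw from them. The expected sum of the activities of all blocks is therefore $M\,\mathbb E\sum_\ell\gamma_\ell\le12MhJ$.

*Messages.* The ledger, the bonus blocks and the scheduled broadcasts cost $O(kH)$. There are $HM$ blocks, each with $\alpha\le1/M$. By Lemma 4.3, the ordinary blocks cost $O(kH+kMhJ)$ in expectation. Both terms are $O(\sqrt{kThJ})$, by (11) and the definition of $M$. ∎

## Appendix C: Proofs for the Pull Protocol

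### C.1 Proof of Lemma 5.1

Let $p=\operatorname{sm}(y)$. Then $\operatorname{sm}(y+z)(i)=p(i)f_i(z)$, where
$$f_i(z)=\frac{e^{z(i)}}{\sum_lp(l)e^{z(l)}}=e^{z(i)}\sum_{m\ge0}\Big(-\sum_lp(l)\big(e^{z(l)}-1\big)\Big)^m.$$
Expand the right side as a power series in $z$. Replace every coefficient by its absolute value and every variable by $1/2$. The result is at most $e^{1/2}/(2-e^{1/2})<5$. So the series converges absolutely for $\|z\|_\infty\le1/2$. Its constant term is $1$, and the absolute values of its coefficients of degree $j\ge1$ sum to at most $4\cdot2^j$.

Let $Q_{i,j}$ be the symmetric $j$-linear form whose diagonal is the degree-$j$ part of $f_i$. It is obtained by spreading each coefficient evenly over the orderings of its monomial. Hence
$$|Q_{i,j}(z^1,\dots,z^j)|\le4\cdot2^j\prod_{c\le j}\|z^c\|_\infty.$$
Because $\sum_ip(i)f_i\equiv1$, we also have $\sum_ip(i)Q_{i,j}\equiv0$ for $j\ge1$. Define
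$$\pi(i)=p(i)\Big(1+\sum_{j=1}^N2^jQ_{i,j}(\xi^1,\dots,\xi^j)\Big).$$
These numbers sum to one. They are nonnegative, since the inner sum has absolute value at most $4\sum_{j\ge1}5^{-j}=1$. Independence, multilinearity and dominated convergence give
$$\mathbb E\pi(i)=p(i)\Big(1+\sum_{j\ge1}Q_{i,j}(x,\dots,x)\Big)=\operatorname{sm}(y+x)(i).\qquad∎$$

### C.2 Proof of Theorem 5.2

Let $M=\lfloor1/(40\eta k)\rfloor$. If $M=0$ or $k>T$, full communication meets the bound. Otherwise run the ledger and divide time into epochs of $L=kM$ rounds, the last of which may be cut short.

*Marks.* Draw a shared $N$ as in Lemma 5.1. Each replica $c=1,2,\dots$ marks one of the $M$ positions in every batch of every site, and one of the $L$ positions in every epoch. All marks are uniform, independent and shared. After a round marked by a replica $c\le N$, the active site reports the payoff, the round number and the position in its batch.

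*Estimates.* Fix a round $t$ in the epoch that begins after round $\tau$. Let $\mathcal M_c$ be the set of rounds up to $\tau$ that carry a batch mark of replica $c$ and belong to a batch unfinished at time $\tau$. It contains at most one round per site. Let $t_c$ be the round that replica $c$ marks in this epoch. Set
$$\xi^c_t=\eta M\sum_{t'\in\mathcal M_c}g_{t'}+\eta L\,g_{t_c}\mathbb 1\{t_c<t\}.$$
These vectors are independent over $c$, and $\|\xi^c_t\|_\infty\le2\eta kM\le1/20$. By (3),
$$\mathbb E\xi^c_t=\eta\sum_sv_{s,\tau}+\eta(S_{t-1}-S_\tau)=\eta(S_{t-1}-F_\tau).$$
Let $\pi_t$ be the vector from Lemma 5.1 with $y=\eta F_\tau$. The coordinator can compute it from reports received before round $t$. The active site draws $a_t$ from $\pi_t$, so $a_t$ has law $\operatorname{sm}(\eta S_{t-1})$. A batch mark may be reused in many epochs, which does not affect this marginal law.

*Messages.* Within an epoch, $\pi_t$ can change only just after the rounds $t_1,\dots,t_N$. These cut the epoch into at most $N+1$ intervals known to every site. A site requests $\pi_t$ the first time it is active in each interval.

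The number of batches begun and the quantity $k\lceil T/L\rceil$ are both at most $T/M+k$. The ledger, the two kinds of marks, and the requests with their replies therefore take at most $(4N+3)(T/M+k)$ messages. Since $\mathbb EN=1$ and $M\ge\max\{1,1/(80\eta k)\}$, the expectation is $O(\min\{T,k+k\eta T\})$.

Finally, take $\eta=2h/R$. By (2), the regret is at most $R/2+Th/(4R)\le R$. In the range (1) we have $\eta T\ge1$, so the cost is $O(\min\{T,kTh/R\})$. ∎

## Appendix D: Proofs of the Lower Bounds

We use the notation of Example 4.6 and put $K=\sqrt{\kappa Td}$. We have $h/2\le d\le2h$, and (1) implies $T\ge d$. Thus $\kappa\ge1$ and $\kappa d\le T$. If $\kappa=k$, then $K\ge\sqrt{kTh/2}$. If $\kappa<k$, then $K\ge T/\sqrt2$. In both cases, (1) gives $K\ge70R$.

Consider a protocol with regret at most $R$ and at most $C$ expected messages on every input. Both bounds also hold on average over a random input. Rounds outside the segments pay $1/2$ to all experts. We call a payoff minus $1/2$ an *excess*.

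Let $Z$ be the sum of the variables $\chi$ in one stage, and suppose $\delta m\ge1$. Then $\mathbb EZ^2=\delta m$ and $\mathbb EZ^4\le\delta m+3(\delta m)^2\le4(\delta m)^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\tfrac12\sqrt{\delta m}.$$
Take $m=\lfloor T/(P\kappa d)\rfloor\ge1$ for an integer $P\ge1$, so that $P$ segments fit within the horizon and $m\ge T/(2P\kappa d)$. An expert whose label matches the signs of the stage sums of a segment has expected excess on that segment at least
$$\frac{\varepsilon\kappa d\sqrt{\delta m}}4\ge\frac{\varepsilon K}6\sqrt{\frac\delta P}.\tag{12}$$

### D.1 Proof of Theorem 4.7

Let
$$P=\min\Big\{\Big\lfloor\log_2\frac K{12R}\Big\rfloor,\Big\lfloor\frac T{\kappa d}\Big\rfloor\Big\}\ge1,\qquad\varepsilon_j=2^{j-P}.$$
Take independent $(m,1,\varepsilon_j)$-segments for $j=1,\dots,P$. Let the input $\mathcal X_j$ consist of the first $j$ of them, followed by constant payoffs. Let $c_l$ be the expected number of messages received by sites during segment $l$. It is the same under every $\mathcal X_j$ with $j\ge l$, and $\sum_lc_l\le C$.

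Fix a sweep of segment $l$ and a site $s$ in it. Fix all coins and the signs of all other sweeps, and compare the runs with $\chi=+1$ and $\chi=-1$. They agree until the sweep begins. Let $b_\pm$ indicate that, in the respective run, $s$ receives a message between the start of the sweep and its choice.

If $b_+=b_-=0$, the site has the same view in both runs. It chooses the same expert, and its two excesses cancel. Otherwise their average is at most $\varepsilon_l/2$. In every case the average is at most $\varepsilon_l(b_++b_-)/2$. Taking expectations and summing, the expected excess of the protocol on segment $l$ is at most $\varepsilon_lc_l$.

Under $\mathcal X_j$, compare the protocol with the expert that (12) selects for segment $j$. This expert is independent of the earlier segments, so its expected excess there is zero. Hence
$$R\ge\frac{\varepsilon_jK}{6\sqrt P}-\sum_{l\le j}\varepsilon_lc_l\qquad(j=1,\dots,P).$$
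Divide by $\varepsilon_j$ and sum over $j$. Since $\sum_j1/\varepsilon_j\le2^P$ and $\sum_{j\ge l}\varepsilon_l/\varepsilon_j\le2$, we obtain
$$2^PR\ge K\sqrt P/6-2C.$$
As $2^PR\le K/12$, it follows that $C\ge K\sqrt P/24$.

If $\kappa<k$ or $P=\lfloor T/(\kappa d)\rfloor$, then $K\sqrt P\ge T/\sqrt2$. Otherwise $K=\Theta(\sqrt{kTh})$, and $K\ge70R$ gives $P=\Omega(\ln(kTh/R^2))$. ∎

### D.2 Proof of Theorem 5.3

Use a single $(m,\delta,1)$-segment with
$$m=\Big\lfloor\frac T{\kappa d}\Big\rfloor,\qquad\sqrt\delta=\max\Big\{\frac{12R}K,\frac1{\sqrt m}\Big\}\le1.$$
Fix a sweep and a site $s$ in it. Let $A$ be the event that $s$ sends a message between the start of the sweep and its choice. Under the pull rule, $s$ receives nothing in this period until it sends. It also sees no payoff of the sweep before choosing. Therefore $A$, and the choice of $s$ on the complement of $A$, are determined by the coins and the earlier sweeps. They are independent of $\chi$.

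The expected excess of $s$ in this sweep is consequently at most $\Pr(A)\,\mathbb E|\chi|/2=\delta\Pr(A)/2$. Summing over sites and sweeps, the protocol has expected excess at most $\delta C/2$. By (12) with $P=1$,
$$\frac{\delta C}2\ge\frac{K\sqrt\delta}6-R\ge\frac{K\sqrt\delta}{12}.$$
Thus
$$C\ge\frac K{6\sqrt\delta}=\min\Big\{\frac{K^2}{72R},\frac{K\sqrt m}6\Big\}.$$
The second term is $\Omega(T)$, because $K\sqrt m\ge T/\sqrt2$. The first is $\Omega(kTh/R)$ if $\kappa=k$. If $\kappa<k$, it is at least $70K/72=\Omega(T)$. ∎
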